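\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,float}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\mist}{\operatorname{mist}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\Ldim}{\operatorname{Ldim}}

\title{Everlasting Prediction with Pure Differential Privacy}
\author{Claude}
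\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private everlasting predictor is trained on $n$ labeled examples and then
classifies an endless stream of unlabeled queries, protecting both the
examples and the queries. Naor, Nissim, Stemmer and Yan showed that every
class of finite VC dimension has an $(\eps,\delta)$-private everlasting
predictor. Their sample size grows as $\delta$ decreases, and $\delta$ should
be small compared with the inverse of the number of users. Stemmer asked
whether the sample size can be made independent of the lifetime of the
predictor, and achieved this under a relaxed privacy definition.

We settle the question for the original definition, for every $\eps<\ln2$.
Every class of Littlestone dimension $L$ has an everlasting predictor with
\emph{pure} privacy ($\delta=0$) that uses $\widetilde O(L/(\alpha\eps))$
examples for error $\alpha$. This includes classes with no pure private
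learner. Conversely, every $(\eps,\delta)$-private everlasting predictor needs
$\Omega(\min\{L,\log(\eps/\delta)\}/(\alpha\eps))$ examples. Thus the pure
sample complexity is $\widetilde\Theta(L/(\alpha\eps))$ for each class.
For classes of finite VC dimension and infinite Littlestone dimension, we
show that the optimal dependence on $\delta$ is $\Theta(\log(1/\delta))$.
\end{abstract}

\tableofcontents

\section{Introduction}

A classifier trained on personal records can reveal those records to the
people who use it. Differential privacy \cite{DMNS06} limits this risk.
An algorithm $\mathcal A$ is $(\eps,\delta)$-differentially private when
\[
  \Pr[\mathcal A(S)\in F]\le e^{\eps}\Pr[\mathcal A(S')\in F]+\delta
\]
for all events $F$ and all inputs $S,S'$ that agree outside one record.
The guarantee is called \emph{pure} when $\delta=0$ and \emph{approximate}
otherwise. This paper determines when pure privacy is possible for a
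classifier that must serve an unlimited number of users.

\subsection{Private Everlasting Prediction}

A private learner \cite{KLNRS11} publishes its hypothesis, and this is
expensive. With approximate privacy, a class is learnable exactly when its
Littlestone dimension is finite \cite{ABLMM22}. With pure privacy, the sample
complexity is given by the representation dimension \cite{BNS13}, which is
unbounded even among classes of Littlestone dimension two \cite{FX15}.

Dwork and Feldman \cite{DF18} proposed keeping the hypothesis secret and
releasing only predictions. Naor, Nissim, Stemmer and Yan \cite{NNSY23}
extended this to an endless stream of queries drawn from the training
distribution. They showed that a predictor whose hypotheses depend only on
its training sample can be converted into a private learner. To do better,
it has to learn from the queries, and so it has to protect them too.
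They called the resulting model \emph{private everlasting prediction}, and
proved that every class of VC dimension $d$ has such a predictor with
\[
  \widetilde O\!\left(\frac{d^2}{\alpha\eps^2}\cdot
  \operatorname{polylog}\frac1\delta\right)
\]
examples, where $\alpha$ bounds the error of every hypothesis it ever uses.

\subsection{The Dependence on \texorpdfstring{$\delta$}{delta}}

A polylogarithmic dependence on $1/\delta$ is usually harmless.
Stemmer \cite{Ste24} pointed out that here it conflicts with the purpose of
the model. Approximate privacy permits exposing each record with probability
$\delta$, so a predictor that serves $T$ users needs $\delta\ll1/T$.
A fixed training sample then supports only a bounded number of users.
He asked whether prediction can be made \emph{truly everlasting}, with a
sample size independent of $T$. His positive answer relaxes the definition:
the $i$th user receives a parameter $\delta(i)$ that decreases with $i$,
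so the training records and the early users have the weakest protection.

This leaves the question open for the original definition, in which everyone
has the same guarantee. Can the sample size stay bounded as $\delta\to0$?
Can one take $\delta=0$? To our knowledge, the only classes known to have
pure everlasting predictors were those with pure private learners, and no
class of finite VC dimension had been ruled out.

\subsection{Our Results}

Both questions have the same answer, which is given by the Littlestone
dimension. Here $\widetilde O$ hides factors logarithmic in the dimension
and in the inverse accuracy, confidence and $\eps$ parameters.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]
\label{thm:intro-upper}
Every class of Littlestone dimension $L$ has an $(\eps,0)$-private
everlasting predictor with error $\alpha$ that uses
$\widetilde O(L/(\alpha\eps))$ labeled examples.
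\end{theorem}

The predictor also resists poisoning in the sense of \cite{Ste24}. If only a
$\gamma$ fraction of the queries come from the training distribution and the
rest are adversarial, the sample size grows by a factor of
$O(\log(2/\gamma))$.

The lower bound applies to each class separately, and to approximate as well
as pure privacy.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
\label{thm:intro-lower}
Let $\eps$ be at most a constant smaller than $\ln2$, and let $\alpha$ be
small enough. Every $(\eps,\delta)$-private everlasting predictor for a
class of Littlestone dimension $L\le\infty$ needs
\[
  \Omega\!\left(\frac{\min\{L,\ \log(\eps/\delta)\}}{\alpha\eps}\right)
\]
labeled examples, provided that the minimum exceeds a constant.
\end{theorem}

Together, these theorems determine the pure sample complexity up to one
logarithmic factor. The logarithmic dependence on $\delta$ is also attained.

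\begin{theorem}[Informal version of Theorem~\ref{thm:vc}]
For fixed VC dimension, accuracy, confidence and $\eps$, there is an
$(\eps,\delta)$-private everlasting predictor that uses $O(\log(1/\delta))$
examples.
\end{theorem}

A class of infinite VC dimension has no everlasting predictor, since the
first hypothesis would already PAC learn it. We obtain a complete
classification.

\begin{corollary}
Fix $0<\eps<\ln2$, a sufficiently small error $\alpha$, and a failure
probability $0<\beta\le1/2$. As $\delta\to0$, the optimal sample size of
private everlasting prediction for a class $\cC$ is
\[
\begin{cases}
 O(1), \text{ and $\delta=0$ is possible},
     &\text{if }\Ldim(\cC)<\infty;\\
 \Theta(\log(1/\delta)), \text{ and $\delta=0$ is impossible},
     &\text{if }\VC(\cC)<\infty=\Ldim(\cC);\\
 \text{infinite},&\text{if }\VC(\cC)=\infty.
\end{cases}
\]
\end{corollary}

Some restriction on $\eps$ is necessary. For large enough $\eps$, depending
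on $d$ and $\alpha$, every VC class has a pure everlasting predictor
(Remark~\ref{rem:large}). Our lower-bound argument also covers algorithms
that see all their queries before answering, and for those the constant
$\ln2$ is sharp (Appendix~\ref{app:sharp}).

\subsubsection{Applications}

\paragraph{Lines and affine subspaces.}
Lines in $\mathbb F_p^2$ have Littlestone dimension two, but learning them
with pure privacy takes $\Omega(\log p)$ examples \cite{FX15}.
By Theorem~\ref{thm:intro-upper}, they can be predicted forever from
$\widetilde O(1/(\alpha\eps))$ examples, whatever $p$ is. The same holds for
the disjoint union of these classes over all primes, which has no pure
private learner. More generally, affine subspaces of $\mathbb F^q$ have
Littlestone dimension at most $q+1$, as predicting with the affine span of
the positive examples shows. Hence $\widetilde O(q/(\alpha\eps))$ examples
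suffice for them over any countable field.

\paragraph{Thresholds, rectangles and halfspaces.}
Over the rationals or the reals, these classes have infinite Littlestone
dimension. Our lower bound inspects only the first
$O(\log(1/\delta)/\alpha)$ rounds. For fixed $\alpha$ and $\eps$, serving $T$
users with $\delta\le1/T$ therefore requires $\Omega(\log T)$ examples.
In particular, the truly everlasting predictors for rectangles and decision
stumps in \cite{Ste24} cannot be obtained without relaxing the definition.

\subsection{Related Work}

Private prediction with boundedly many queries was studied in
\cite{DF18,BTT18,DF20,NB20}. Yan \cite{Yan26} obtained sample sizes
polylogarithmic in the number of queries, for oblivious streams and for
halfspaces with adaptive streams. Those bounds have $\delta>0$ and protect
only the training sample. The closest works to ours are
\cite{NNSY23,Ste24}. We use their model, and we follow \cite{NNSY23} in
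dividing time into growing phases, each trained on the queries of the
previous one.

In private online prediction \cite{KMMNS23,CLNSS24,San26}, the true label is
supplied after every round, and finite Littlestone dimension is necessary
even without privacy. In our setting no true label arrives after training,
and finite VC dimension suffices whenever $\delta>0$.

For approximate private learning, Moran and Yan \cite{MY26} proved an upper
bound nearly linear in the Littlestone dimension. It is attained by some
classes \cite{ST26}, but classes of equal VC and Littlestone dimensions can
have very different sample complexities \cite{DS27}. For pure everlasting
prediction, the Littlestone dimension gives the answer for each class.

Our main construction applies the exponential mechanism \cite{MT07} with a
weight defined by counting realizable paths in trees. Bounds on such counts
are classical in online learning \cite{Lit88,BPS09,Bha21}. Predicting in
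proportion to a worst-case sum over future paths is the principle behind
contextual normalized maximum likelihood \cite{LAR24}. Our addition is to
discount the paths by their length, which makes the weight almost additive,
and to derive privacy from this property. The lower bound uses a random
branch of a Littlestone tree, as does the bound of Feldman and Xiao
\cite{FX15} for pure learners. Their argument needs a published hypothesis,
which is unavailable here.

Section~\ref{sec:vc} uses the LabelBoost procedure of Beimel, Nissim and
Stemmer \cite{BNS15}, with a score of the kind used in \cite{ABMS20,LWY25}.
Its privacy proof follows the two-round accounting of Karni and Tsfadia
\cite{KT26}, in which the labels given to the next sample are treated as
part of the output.

\subsection{Open Questions}

Our pure predictor is information-theoretic, and we do not know when it can
be implemented efficiently. A logarithmic factor separates
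Theorems~\ref{thm:intro-upper} and~\ref{thm:intro-lower}. For a VC class of
infinite Littlestone dimension, we do not know the smallest $\eps$ that
permits pure everlasting prediction. Is it bounded by an absolute constant?

\subsection{Paper Organization}

Section~\ref{sec:technique} explains the main ideas, and
Section~\ref{sec:prelim} gives the model and the standard tools.
Section~\ref{sec:weights} constructs the weights used by the predictor of
Section~\ref{sec:predictor}, which is analyzed in Sections~\ref{sec:privacy}
and~\ref{sec:utility}. Section~\ref{sec:lower} proves the lower bound, and
Section~\ref{sec:vc} matches its dependence on $\delta$.

\section{Our Technique}\label{sec:technique}

\subsection{Predicting with a Prior}

Suppose that $\cC$ carried a fixed measure $\pi$ that gives noticeable mass
to a neighborhood of every target. We could draw a concept by the
exponential mechanism and answer all queries with it. Equivalently, we could
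draw each answer from its conditional distribution given the earlier ones.
A transcript $A$ of queries and answers would have probability
\[
  \frac{\int f_S(h)\,\one[h\text{ agrees with }A]\,d\pi(h)}
       {\int f_S(h)\,d\pi(h)},
\]
where $f_S(h)$ decays exponentially in the number of training mistakes of
$h$. The sample is protected because $f_S$ changes little when one record
changes. A query is protected because $\pi$ is additive: summing over its
hidden answer removes it from the formula. But such a measure would give a
pure private learner, so in general it does not exist.

\subsection{Our PurePredictor Algorithm}

To answer $T$ queries, approximate additivity is enough. We construct a
substitute $W$ for the integral that is additive up to a factor $e^\rho$
whenever concepts are split by their label on one point. Every single
concept has weight at least $1$, and the entire class has weight at most
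$\rho^{-L}$. With $\rho\approx\eps/T$, the class behaves for $T$ rounds like
a finite class of size $(T/\eps)^{O(L)}$. Thus about $L\log T$ examples
support $T$ queries.

\paragraph{Privacy analysis sketch.}
After $T$ rounds we discard the sample and start a longer phase, trained on
the queries and answers just produced. A query affects its own phase only
through the small failure of additivity. It affects the next phase as one
training record. All later phases depend only on queries and answers that
the adversary has already seen. The privacy loss therefore does not
accumulate.

\paragraph{Utility analysis sketch.}
An answer that contradicts every remaining concept has weight zero, so every
transcript is realizable. A supermartingale argument shows that concepts
with many training mistakes keep a small share of the weight throughout the
phase. The new sample is thus labeled by a concept close to the one that
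labeled the old sample. Since the phases grow geometrically, these distances
have a small sum.

\subsection{The Lower Bound}

Draw the data from the nodes along a random branch of a Littlestone tree.
First remove the training sample. The label of the deepest query is now a
fair coin independent of the entire input, so its answer is right with
probability $1/2$. Once this is accounted for, privacy lets us remove that
query at the price of a factor $e^\eps$, and the next query becomes the
deepest. With $n$ training records and $N$ queries at distinct depths, all
answers are right with probability at most $e^{\eps n}(e^\eps/2)^N$.
This tends to zero when $\eps<\ln2$. The argument tolerates a small fraction
of mistakes and an exponentially small $\delta$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\cC\subseteq\{0,1\}^{\cX}$ contain at least two concepts. We take $\cX$
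to be countable to avoid questions of measurability. The lower bound involves
finitely many points and holds for any domain.

A sample is a finite sequence in $\cX\times\{0,1\}$, and $\circ$ denotes
concatenation. Two samples of equal length are \emph{neighbors} if they differ
in at most one position. We write $\mist_S(h)$ for the number of records of
$S$ that $h$ mislabels. The sample is \emph{realizable} if $\mist_S(h)=0$ for
some $h\in\cC$. For a distribution $\cD$ on $\cX$, let
$\dis_\cD(h,h')=\Pr_{x\sim\cD}[h(x)\ne h'(x)]$. For a sequence $U$ of points,
$\dis_U$ refers to its empirical distribution.

\subsection{Everlasting Prediction and Differential Privacy}

A \emph{predictor} receives a sample $S$ of size $n$. In each round
$r=1,2,\ldots$ it receives a query $x_r\in\cX$ and returns an answer in
$\{0,1\}$. As in \cite{Ste24}, hypotheses may be randomized. The state before
round $r$ determines a function $p_r:\cX\to[0,1]$, and the answer is $1$ with
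probability $p_r(x_r)$. For a target $c$, let
$\err_{\cD,c}(p)=\E_{x\sim\cD}|p(x)-c(x)|$.

\begin{definition}[Accuracy {\cite{NNSY23,Ste24}}]
A predictor is \emph{$(\alpha,\beta)$-accurate} for $\cC$ if, for every
$c\in\cC$ and every $\cD$,
\[
  \Pr\bigl[\err_{\cD,c}(p_r)\le\alpha\text{ for all }r\ge1\bigr]\ge1-\beta
\]
when the training points and queries are independent draws from $\cD$ and
$S$ is labeled by $c$. It is \emph{$(\alpha,\beta,\gamma)$-accurate} if the
same holds for the following streams. Independently with probability
$\gamma$, each query is \emph{honest}, meaning a fresh draw from $\cD$.
Otherwise it is chosen by an adversary who sees all earlier inputs and
outputs.
\end{definition}

\begin{definition}[Privacy {\cite{NNSY23}}]\label{def:privacy}
Consider the following game with a secret bit $b$ and finitely many rounds.
An adversary chooses the sample and then chooses queries adaptively, seeing
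the answers. At most once it poses a \emph{challenge}, of one of two kinds.
\begin{enumerate}
\item It supplies neighboring samples $S^0,S^1$, and the predictor gets
$S^b$.
\item In some round it supplies distinct queries $x^0,x^1$, the predictor
gets $x^b$, and the answer in that round is withheld.
\end{enumerate}
The adversary's view consists of its coins and the answers it sees.
The predictor is \emph{$(\eps,\delta)$-private} if
$\Pr[\mathrm{View}^b\in F]\le e^\eps\Pr[\mathrm{View}^{1-b}\in F]+\delta$
for every adversary, number of rounds, event $F$ and bit $b$.
\end{definition}

By conditioning on its coins, we may assume that the adversary is
deterministic. We use post-processing and basic composition freely.

\begin{theorem}[Advanced composition {\cite{DRV10}}]\label{thm:composition}
For every $\delta\in(0,1)$, the adaptive composition of $T$ mechanisms, each
$(\eps_1,0)$-private, is
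$\bigl(\sqrt{2T\ln(1/\delta)}\,\eps_1+T\eps_1(e^{\eps_1}-1),\,\delta\bigr)$-private.
\end{theorem}

\subsection{Learning-Theoretic Tools}

A \emph{query tree} is a finite rooted binary tree in which each internal
node is labeled by a point and has two outgoing edges, labeled $0$ and $1$.
A single leaf is allowed. For a leaf $\lambda$, let $|\lambda|$ be its depth
and let $\cC_\lambda$ be the set of concepts consistent with the path to it.

The Littlestone dimension $\Ldim(\cC)$ is the supremum of the depths of
complete query trees in which every $\cC_\lambda$ is nonempty \cite{Lit88}.
We have $1\le\VC(\cC)\le\Ldim(\cC)$. If a class $V$ of finite Littlestone
dimension is split by the label of a point, then one part is empty or has
dimension less than $\Ldim(V)$. Otherwise the trees of the two parts could be
joined into a deeper tree for $V$.

\begin{theorem}[Uniform convergence]\label{thm:uc}
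There is a universal constant $c_0\ge1$ such that the following holds for
$\VC(\cC)\le d$ and $U\sim\cD^N$.
\begin{enumerate}
\item \cite[Theorem~B.5]{BNS15} Let $a,\beta\in(0,1)$ and
$N\ge N_d(a,\beta):=\frac{c_0}{a}\bigl(d\ln\frac2a+\ln\frac2\beta\bigr)$.
With probability at least $1-\beta$, all $h,h'\in\cC$ with
$\dis_U(h,h')\le a/10$ satisfy $\dis_\cD(h,h')\le a$.
\item \cite[Chapters~3--4]{DL01} For every $c\in\cC$,
$\ \E\sup_{h\in\cC}|\dis_U(h,c)-\dis_\cD(h,c)|\le c_0\sqrt{d/N}$.
\end{enumerate}
\end{theorem}

We call $U$ \emph{$a$-representative} if it satisfies the conclusion of the
first item. This property concerns only the points, so it can be used even
when their labels depend on $U$.

\section{Almost Additive Weights}\label{sec:weights}

Let $\Ldim(\cC)=L<\infty$ and fix $\rho\in(0,1]$. For a bounded function
$f:\cC\to[0,\infty)$, define
\begin{equation}\label{eq:W}
  W(f):=\sup_{\text{query trees}}\ \sum_{\text{leaves }\lambda}
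        e^{-\rho|\lambda|}\sup_{h\in\cC_\lambda}f(h),
\end{equation}
where the supremum over an empty set is $0$. For a sample $A$, write
$f^A(h):=f(h)\,\one[\mist_A(h)=0]$.

\begin{lemma}[Properties of the weight]\label{lem:W}
\leavevmode
\begin{enumerate}
\item $W$ is monotone, positively homogeneous and subadditive.
\item $\sup f\le W(f)\le\rho^{-L}\sup f$.
\item For every $x\in\cX$,
$\ W(f)\le W(f^{(x,0)})+W(f^{(x,1)})\le e^{\rho}\,W(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a fixed tree, the sum in \eqref{eq:W} has the three properties in the
first item. They are preserved by taking a supremum.

The one-leaf tree gives $W(f)\ge\sup f$. For the upper bound we show, by
induction on the tree, that every nonempty $V\subseteq\cC$ with $\Ldim(V)=l$
satisfies
\[
  \sum_{\lambda:\ V\cap\cC_\lambda\ne\emptyset}e^{-\rho|\lambda|}\le\rho^{-l}.
\]
For a single leaf the sum is $1$. Otherwise, split $V$ by the point at the
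root. Both parts have dimension at most $l$, and one is empty or has
dimension at most $l-1$. By induction the sum is at most
$e^{-\rho}(\rho^{-l}+\rho^{-(l-1)})=e^{-\rho}(1+\rho)\rho^{-l}\le\rho^{-l}$.
Taking $V=\cC$ proves the second item.

The first inequality of the third item is subadditivity. For the second,
take any two trees and attach them to a new root labeled $x$. The sum for $f$
in the new tree equals $e^{-\rho}$ times the total of the sum for $f^{(x,0)}$
in the first tree and the sum for $f^{(x,1)}$ in the second. Now take the
supremum over both trees.
\end{proof}

Under a measure supported on accurate concepts, the concepts that err on a
random point have small expected mass. The same is true of $W$.

\begin{lemma}[Averaging]\label{lem:average}
Let $c\in\cC$, and suppose that $\dis_\cD(h,c)\le a$ whenever $g(h)>0$.
For every integer $N\ge1$,
\[
  \E_{x\sim\cD}\,W\bigl(g^{(x,1-c(x))}\bigr)
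  \le e^{\rho N}\Bigl(a+c_0\sqrt{L/N}\Bigr)W(g).
\]
\end{lemma}

\begin{proof}
Draw $U=(z_1,\ldots,z_N)\sim\cD^N$ and let
$\Delta=\sup_{h\in\cC}|\dis_U(h,c)-\dis_\cD(h,c)|$. For $u\in\{0,1\}^N$, let
$g_u$ equal $g$ on the concepts that label $U$ by $u$, and zero elsewhere.
Subadditivity gives
\[
  \frac1N\sum_{i=1}^N W\bigl(g^{(z_i,1-c(z_i))}\bigr)
  \le\sum_u\frac{|\{i:u_i\ne c(z_i)\}|}{N}\,W(g_u)
  \le(a+\Delta)\sum_uW(g_u).
\]
The last step holds because $W(g_u)>0$ only if $u$ is the labeling of a
concept in the support of $g$. Applying Lemma~\ref{lem:W}(3) at each of the
$N$ points gives $\sum_uW(g_u)\le e^{\rho N}W(g)$. Take expectations and use
Theorem~\ref{thm:uc}(2).
\end{proof}

\section{The Pure Predictor}\label{sec:predictor}

\begin{theorem}[PurePredictor guarantee]\label{thm:upper}
Let $\Ldim(\cC)=L<\infty$, let $\alpha,\beta\in(0,1)$, and let
$\eps,\gamma\in(0,1]$. \textsc{PurePredictor} is $(\eps,0)$-private, and it is
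$(\alpha,\beta,\gamma)$-accurate for $\cC$ with
\[
  n=O\!\left(\frac{1}{\alpha\eps}
     \left(L\ln\frac{2L}{\alpha\eps\gamma}+\ln\frac1\beta\right)\right)
\]
labeled examples.
\end{theorem}

The algorithm runs the following procedure repeatedly.

\begin{algorithm}[H]
\caption{\textsc{Phase}$(S,T)$}
\begin{algorithmic}[1]
\Statex \textbf{Input:} An arbitrary sample $S$ and a number of rounds $T$.
\State Define $W$ by \eqref{eq:W} with $\rho=\eps/(6T)$.
\State Let $f_S(h)=\exp(-\frac\eps4\mist_S(h))$ and $w_S(A)=W(f_S^A)$.
\State Set $A\gets\emptyset$.
\For{$t=1,\ldots,T$}
  \State Receive $x$ and answer $y\in\{0,1\}$ with probability
  $\dfrac{w_S(A\circ(x,y))}{w_S(A\circ(x,0))+w_S(A\circ(x,1))}$.
  \State Set $A\gets A\circ(x,y)$.
\EndFor
\State \Return $A$ to the calling algorithm.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{PurePredictor}}
\begin{algorithmic}[1]
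\Statex \textbf{Input:} A sample $S_0$ of size $n$.
\Statex \textbf{Parameters:} $\Lambda=L+\ln(1/\beta)$,
$\ M=\lceil(c_1\Lambda/(\alpha\eps\gamma))^2\rceil$ and $T_j=4^jM$, where
$c_1\ge2$ is a sufficiently large universal constant.
\For{$j=1,2,\ldots$}
  \State $S_j\gets\textsc{Phase}(S_{j-1},T_j)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Realizability]\label{lem:realizable}
For every sample and every query stream, the procedure is well defined and
every $S_j$ with $j\ge1$ is realizable.
\end{lemma}

\begin{proof}
Since $f_S>0$, Lemma~\ref{lem:W}(2) shows that $w_S(A)$ is finite, and that it
is positive exactly when $A$ is realizable. A realizable $A$ has a realizable
extension at every $x$. Hence the denominator is positive, and only realizable
extensions are chosen.
\end{proof}

Sections~\ref{sec:privacy} and~\ref{sec:utility} prove the two parts of
Theorem~\ref{thm:upper}.

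\section{Privacy Analysis}\label{sec:privacy}

\subsection{A Single Phase}

Fix $T$. For a sample $A$ of length at most $T$, let $P_S(A)$ be the
probability that \textsc{Phase}$(S,T)$, given the points of $A$ as its first
queries, answers with the labels of $A$.

\begin{lemma}[Transcript probabilities]\label{lem:likelihood}
For every $S$ and $A$,
\[
  e^{-\eps/6}\,\frac{w_S(A)}{w_S(\emptyset)}\le P_S(A)
  \le\frac{w_S(A)}{w_S(\emptyset)}.
\]
\end{lemma}

\begin{proof}
If $A$ is not realizable, all three quantities vanish. Otherwise let $A_t$ be
its prefix of length $t$. By Lemma~\ref{lem:W}(3), the denominator in round
$t$ lies between $w_S(A_{t-1})$ and $e^\rho w_S(A_{t-1})$. The numerator is
$w_S(A_t)$. The product telescopes, and $\rho T=\eps/6$.
\end{proof}

For a fixed position $i$ of $A$, let $A[x,y]$ be obtained by writing $(x,y)$
in that position.

\begin{lemma}[Changing one input]\label{lem:phase-privacy}
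\leavevmode
\begin{enumerate}
\item If $S,S'$ are neighbors, then $P_S(A)\le e^{2\eps/3}P_{S'}(A)$.
\item For all $x,x'\in\cX$,
$\ \sum_{y}P_S(A[x,y])\le e^{\eps/3}\sum_yP_S(A[x',y])$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $f_S$ and $f_{S'}$ are within a factor $e^{\eps/4}$ of each
other. By Lemma~\ref{lem:W}(1), so are $w_S$ and $w_{S'}$.
Lemma~\ref{lem:likelihood} then gives the first item, since
$\eps/4+\eps/4+\eps/6=2\eps/3$.

For the second, let $A_{-i}$ be $A$ without position $i$. The value of $w_S$
does not depend on the order of the records. Lemmas~\ref{lem:W}(3)
and~\ref{lem:likelihood} therefore give
\[
  e^{-\eps/6}\,\frac{w_S(A_{-i})}{w_S(\emptyset)}
  \le\sum_yP_S(A[x,y])
  \le e^{\rho}\,\frac{w_S(A_{-i})}{w_S(\emptyset)}.
\]
Neither bound depends on $x$, and $\rho\le\eps/6$.
\end{proof}

\subsection{The Entire Execution}

\begin{lemma}[Privacy of \textsc{PurePredictor}]
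\textsc{PurePredictor} is $(\eps,0)$-private.
\end{lemma}

\begin{proof}
Fix a deterministic adversary, a number of rounds and a view. The view
determines the challenge, all other inputs, and all answers except the one
that may be withheld. Let $P^{(j)}$ denote the transcript probability in phase
$j$. A complete list of answers has probability
\begin{equation}\label{eq:product}
  \prod_{j\ge1}P^{(j)}_{S_{j-1}}(S_j),
\end{equation}
where the product is over the phases reached and the last transcript may be
incomplete.

If there is no challenge, the view has the same probability for both values
of $b$. If the challenge is in the training sample, only the first factor
depends on $b$, and Lemma~\ref{lem:phase-privacy}(1) applies.

Suppose that the challenge is a query in phase $j$. The probability of the
view is the sum of \eqref{eq:product} over the withheld answer $y$. Only
factors $j$ and $j+1$ depend on $b$ or $y$. Up to a common factor, the
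probability is
\[
  Z_b=\sum_{y\in\{0,1\}}P^{(j)}_{S_{j-1}}\bigl(S_j[x^b,y]\bigr)\,q_{b,y},
  \qquad q_{b,y}:=P^{(j+1)}_{S_j[x^b,y]}(S_{j+1}),
\]
with $q_{b,y}=1$ if phase $j+1$ is not reached. The four samples $S_j[x^b,y]$
are pairwise neighbors. Thus
$\max_yq_{b,y}\le e^{2\eps/3}\min_yq_{1-b,y}$ by
Lemma~\ref{lem:phase-privacy}(1). Combining this with
Lemma~\ref{lem:phase-privacy}(2) gives $Z_b\le e^{\eps}Z_{1-b}$. Summing over
the views in an event completes the proof.
\end{proof}

\section{Utility Analysis}\label{sec:utility}

We first analyze one phase. The lemma makes no assumption on how the queries
are generated.

\begin{lemma}[One-phase utility]\label{lem:phase-utility}
Let $S$ be realizable, let $\beta'\in(0,1)$, and let
$T\ge64c_0^2L/\alpha^2$. Set
\[
  K(T,\beta'):=\frac4\eps\left(L\ln\frac{6T}{\eps}
        +\ln\frac{8}{\alpha\beta'}\right),\qquad
  G:=\{h\in\cC:\mist_S(h)\le K(T,\beta')\}.
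\]
For any adaptively chosen queries, \textsc{Phase}$(S,T)$ satisfies both of the
following with probability at least $1-\beta'$.
\begin{enumerate}
\item Some concept in $G$ is consistent with the returned sample.
\item If $\dis_\cD(h,c)\le\alpha/2$ for all $h\in G$, then every hypothesis
$p$ used in the phase satisfies $\err_{\cD,c}(p)\le\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v(A)=W(f_S^A\cdot\one_{\cC\setminus G})$. Let $A_t$ be the transcript
after $t$ rounds, and set $R_t=v(A_t)/w_S(A_t)$. Since $S$ is realizable,
$w_S(\emptyset)\ge1$. By Lemma~\ref{lem:W}(2),
\[
  R_0\le\rho^{-L}\exp\bigl(-\tfrac\eps4K(T,\beta')\bigr)=\alpha\beta'/8.
\]
Condition on the history and on the next query $x$. By the answering rule and
Lemma~\ref{lem:W}(3), the expectation of $R_{t+1}$ is
\[
  \frac{v(A_t\circ(x,0))+v(A_t\circ(x,1))}
       {w_S(A_t\circ(x,0))+w_S(A_t\circ(x,1))}\le e^\rho R_t.
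\]
Hence $e^{-\rho t}R_t$ is a nonnegative supermartingale. Its maximal
inequality gives
\[
  \Pr\Bigl[\max_{0\le t\le T}R_t>\alpha/4\Bigr]
  \le\frac{4e^{\rho T}R_0}{\alpha}\le\beta'.
\]
Assume from now on that $R_t\le\alpha/4$ for all $t$. If no concept in $G$
were consistent with $A_T$, we would have $R_T=1$. This proves the first item.

For the second, fix $t<T$ and let $g=f_S^{A_t}\cdot\one_G$. The next answer,
on query $x$, differs from $c(x)$ with probability at most
\[
  \frac{w_S(A_t\circ(x,1-c(x)))}{w_S(A_t)}
  \le\frac{W(g^{(x,1-c(x))})}{w_S(A_t)}+R_t.
\]
Average over $x\sim\cD$ and apply Lemma~\ref{lem:average} with $N=T$ and
$a=\alpha/2$. Since $W(g)\le w_S(A_t)$ and $\rho T\le1/6$, the error is at
most $e^{1/6}(\alpha/2+\alpha/8)+\alpha/4\le\alpha$.
\end{proof}

\begin{proof}[Proof of the accuracy claim in Theorem~\ref{thm:upper}]
For $j\ge1$ define
\[
  a_j=\frac{\alpha}{2^{j+1}},\quad \beta_j=\frac{\beta}{2^{j+2}},\quad
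  K_j=K(T_j,\beta_j),\quad
  N_j=\left\lceil\max\left\{\frac{10K_j}{a_j},\,N_L(a_j,\beta_j)\right\}
      \right\rceil,
\]
and take $n=N_1$. Then $n=O((L\ln M+\ln(1/\beta))/(\alpha\eps))$. This is the
claimed bound, because $L\ln\Lambda\le L\ln L+\ln(1/\beta)$.

\paragraph{The phases are long enough.}
Since $M\ge\max\{4,1/\alpha,1/\eps\}$, there is a universal constant $c_2$,
independent of $c_1$, such that
\[
  N_j\le c_2\,j\,2^j\,\frac{\Lambda\ln M}{\alpha\eps}
     \le\frac{c_2}{c_1}\,\gamma\,4^jM .
\]
The second inequality uses $j\le2^j$, $\ln M\le\sqrt M$ and
$\Lambda/(\alpha\eps)\le\gamma\sqrt M/c_1$. Take $c_1\ge8\max\{c_0,c_2\}$.
Then $\gamma T_{j-1}\ge2N_j$ for $j\ge2$, and $T_j\ge64c_0^2L/\alpha^2$ for
$j\ge1$.

\paragraph{The good events.}
For each phase, draw in advance an infinite list of independent points from
$\cD$, and take its honest queries from this list in order. Let $U_1$ be the
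training points. For $j\ge2$, let $U_j$ be the first $N_j$ points in the list
of phase $j-1$. Consider three events for each $j\ge1$.
\begin{enumerate}
\item All of $U_j$ occurs in $S_{j-1}$. This is automatic for $j=1$.
For $j\ge2$, a Chernoff bound on the number of honest queries bounds the
failure probability by $e^{-\gamma T_{j-1}/8}\le e^{-N_j/4}\le\beta_j$.
\item $U_j$ is $a_j$-representative. This fails with probability at most
$\beta_j$, by Theorem~\ref{thm:uc}(1).
\item Phase $j$ satisfies the conclusions of Lemma~\ref{lem:phase-utility}
with $\beta'=\beta_j$. The sample $S_{j-1}$ is always realizable, by assumption
or by Lemma~\ref{lem:realizable}. So this fails with probability at most
$\beta_j$, whatever happened before.
\end{enumerate}
All these events hold with probability at least $1-3\sum_j\beta_j\ge1-\beta$.

\paragraph{The drift.}
On these events we show by induction that $S_j$ is labeled by a concept $h_j$
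with $\dis_\cD(h_j,c)\le a_1+\cdots+a_j$. Take $h_0=c$. Let $G_j$ be the set
$G$ of phase $j$, and let $h\in G_j$. It disagrees with $h_{j-1}$ on at most
$K_j\le a_jN_j/10$ points of $U_j$. Hence $\dis_\cD(h,h_{j-1})\le a_j$, and
\[
  \dis_\cD(h,c)\le a_1+\cdots+a_j\le\alpha/2 .
\]
The first conclusion of Lemma~\ref{lem:phase-utility} supplies $h_j\in G_j$,
which completes the induction. The second shows that every hypothesis used in
phase $j$ has error at most $\alpha$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

\begin{theorem}[Sample complexity lower bound]\label{thm:lower}
For every $\eps_0\in(0,\ln2)$ there is $c_*>0$ with the following property.
Let $0<\eps\le\eps_0$, $0<\alpha\le c_*$ and $\beta\le1/2$. Let $\ell$ be an
integer with
\[
  1/c_*\le\ell<\Ldim(\cC)\qquad\text{and}\qquad\delta\le\eps e^{-\ell}.
\]
Then every $(\eps,\delta)$-private, $(\alpha,\beta)$-accurate predictor for
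$\cC$ has sample size $n\ge c_*\ell/(\alpha\eps)$. This holds even if privacy
and accuracy are required only for the first $\ell/\alpha$ rounds.
\end{theorem}

We need only the following consequence of Definition~\ref{def:privacy}, which
is a form of joint differential privacy \cite{KPRU14}. Run the predictor on
a fixed sample and $T$ fixed queries. Changing one training record changes the
distribution of the answer vector by at most $(\eps,\delta)$. Changing one
query changes the distribution of the other $T-1$ answers by at most
$(\eps,\delta)$. We call any randomized map with these two properties an
\emph{$(\eps,\delta)$-private batch labeler}.

\subsection{The Hard Distribution}

Fix a complete query tree of depth $\ell+1$ all of whose paths are realizable.
Let $s_0=0$, and let $s_1,\ldots,s_\ell$ be independent fair bits. For
$0\le k\le\ell$, let $z_k$ be the point reached from the root by
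$s_0,\ldots,s_{k-1}$. Choose a target $c_s\in\cC$ with $c_s(z_k)=s_k$ for all
$k$. The record $(z_0,0)$ does not depend on $s$.

For a parameter $\kappa\in(0,1]$, a random \emph{level} is $0$ with
probability $1-\kappa$ and is otherwise uniform on $\{1,\ldots,\ell\}$. Let
$\cD_s$ be the distribution of $z_k$ for a random level $k$. We generate the
$n$ training records and $T$ queries by drawing their levels independently of
each other and of $s$.

Let $n'$ and $N$ be the numbers of training records and of queries with
nonzero level. For each nonzero level that occurs among the queries,
\emph{mark} the first query at that level. Let $N'$ be the number of marked
queries.

\subsection{Removing the Queries from the Bottom Up}

\begin{lemma}[Peeling]\label{lem:peeling}
Fix all the levels. For every $(\eps,\delta)$-private batch labeler and every
$t\ge0$, the probability over $s$ and the labeler's coins that at most $t$
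marked queries are answered incorrectly is at most
\[
  e^{\eps(n'+N)}\Bigl(\Pr[\operatorname{Bin}(N',1/2)\le t]+(n'+N)\delta\Bigr).
\]
\end{lemma}

\begin{proof}
Associate with the marked query at level $k$ an error bit, equal to one if its
answer differs from $s_k$. We follow the probability that these bits sum to at
most $t$ through a sequence of experiments.

First replace the $n'$ training records of nonzero level by $(z_0,0)$, one at
a time. For fixed $s$ the event is a function of the answers. Privacy,
averaged over $s$, shows that the probabilities $q$ before and $q'$ after each
replacement satisfy
\begin{equation}\label{eq:hybrid}
  q\le e^\eps q'+\delta .
\end{equation}

Next process the nonzero levels that occur among the queries, in decreasing
order. When we reach level $k$, all deeper queries have been replaced by
$z_0$, and the deeper error bits have been replaced by independent fair coins.
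We make two changes.

The input now depends only on $s_1,\ldots,s_{k-1}$. Thus $s_k$ is a fair bit
independent of the answers, of $s_1,\ldots,s_{k-1}$ and of the coins already
introduced. The error bit of level $k$ is therefore a fair coin independent of
all other error bits. Replace it by a fresh coin. This does not change the
probability of the event.

The event no longer depends on the answer to any query at level $k$. Replace
these queries by $z_0$, one at a time. For fixed $s$ and fixed coins, the event
is a function of the answers in other positions, so \eqref{eq:hybrid} holds for
each replacement.

At the end all $N'$ error bits are independent fair coins, and we have used
\eqref{eq:hybrid} exactly $n'+N$ times. Iterating it gives the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\sigma=\ln2-\eps_0$, and let $H$ be the binary entropy in nats. Choose
$\tau\in(0,1/4]$, depending only on $\eps_0$, such that
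\begin{equation}\label{eq:tau}
  (1-\tau)(\ln2-H(\tau))\ge\eps_0+\sigma/2 .
\end{equation}
Set
\[
  \kappa=\frac{64\alpha}{\tau},\qquad
  T=\left\lfloor\frac{\tau\ell}{16\kappa}\right\rfloor\le\frac\ell\alpha,
  \qquad \mu=\kappa T .
\]
If $c_*$ is small enough, then $\kappa\le1$,
$\ \tau\ell/32\le\mu\le\tau\ell/16$, $\ \mu\ge64$ and $e^{-\sigma\mu/8}<1/8$.

Count the mistakes made in those of the first $T$ rounds whose hypothesis has
error at most $\alpha$. This count has expectation at most $\alpha T$.
By accuracy and Markov's inequality, with probability at least $1/2-1/16$ the
predictor makes at most $16\alpha T=\tau\mu/4$ mistakes in total.

Each of the following fails with probability at most $1/16$:
\begin{equation}\label{eq:levels}
  \mu/2\le N\le2\mu,\qquad N-N'\le8\mu^2/\ell,\qquad n'\le16\kappa n .
\end{equation}
For the first, apply Chebyshev's inequality to $N$, which has mean $\mu$ and
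variance at most $\mu$. For the second, $N-N'$ is at most the number of pairs
of queries sharing a nonzero level, whose expectation is at most
$\mu^2/(2\ell)$. Markov's inequality gives the second and the third.

It follows that there is a choice of levels satisfying \eqref{eq:levels},
conditioned on which the predictor makes at most $\tau\mu/4$ mistakes with
probability at least $1/4$. Fix it. We have $N-N'\le\tau\mu/2\le\tau N$, so
$N'\ge(1-\tau)N\ge\mu/4$. In particular $\tau\mu/4\le\tau N'$.
Apply Lemma~\ref{lem:peeling} with $t=\tau N'$. Using
$\Pr[\operatorname{Bin}(N',1/2)\le\tau N']\le e^{-(\ln2-H(\tau))N'}$ and
\eqref{eq:tau}, we get
\begin{equation}\label{eq:final}
  \frac14\le e^{\eps n'-\sigma N/2}+e^{\eps(n'+N)}(n'+N)\delta .
\end{equation}

Suppose that $\eps n'\le\sigma\mu/8$. The first term of \eqref{eq:final} is
then at most $e^{-\sigma\mu/8}<1/8$. Also
$\eps(n'+N)\le\sigma\mu/8+2\mu\ln2\le2\mu$. Since $\delta\le\eps e^{-\ell}$ and
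$\ell\ge64\mu$, the second term is at most $2\mu e^{2\mu-\ell}<1/8$.
This contradicts \eqref{eq:final}. Therefore
$16\kappa n\eps\ge\eps n'>\sigma\mu/8$, and
\[
  n>\frac{\sigma\mu}{128\kappa\eps}
   \ge\frac{\sigma\tau^2}{2^{18}}\cdot\frac{\ell}{\alpha\eps}.
\]
Taking $c_*\le\sigma\tau^2/2^{18}$ completes the proof.\qed

\section{Matching the Dependence on \texorpdfstring{$\delta$}{delta}}
\label{sec:vc}

\begin{theorem}[Optimal dependence on $\delta$]\label{thm:vc}
Let $\VC(\cC)=d<\infty$, $\alpha,\beta\in(0,1)$ and $\eps\in(0,1]$. There is
$B=B(d,\alpha,\beta,\eps)$ such that, for every $\delta\in(0,1/2]$, the class
$\cC$ has an $(\eps,\delta)$-private, $(\alpha,\beta)$-accurate predictor with
sample size at most $B\ln(1/\delta)$.
\end{theorem}

We modify the construction of \cite{NNSY23} so that $\delta$ enters through a
single use of advanced composition. We do not optimize $B$.

\subsection{Relabeling}

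Given a sample $S$ and a sequence $U$ of points, \textsc{Relabel}$(S,U)$ draws
a labeling $u$ of $U$ with probability proportional to
\[
  \omega(u):=\sup\{f_S(h):h\in\cC\text{ labels $U$ by $u$}\},
  \qquad f_S(h)=e^{-\frac\eps4\mist_S(h)},
\]
and returns $U$ with these labels. This is a version of LabelBoost
\cite{BNS15}. We include the short analysis that we need; compare
\cite[Lemma~4.1]{BNS15} and \cite{KT26}.

\begin{lemma}[Properties of \textsc{Relabel}]\label{lem:relabel}
\leavevmode
\begin{enumerate}
\item For fixed $U$, the output is $(\eps/2,0)$-private with respect to $S$.
\item Changing the $i$th point of $U$ changes the probability of each labeling
$u_{-i}$ of the other points by a factor of at most $4$.
\item If $S$ is realizable, then with probability at least $1-\beta'$ the
output is labeled by some $h\in\cC$ with
$\mist_S(h)\le\frac4\eps(d\ln(|U|+1)+\ln(1/\beta'))$.
\end{enumerate}
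\end{lemma}

\begin{proof}
Changing a record of $S$ changes each weight, and their sum, by a factor of
at most $e^{\eps/4}$. This gives the first item.

Define $\omega(u_{-i})$ in the same way for $U$ without its $i$th point.
It is the larger of the weights of the two extensions of $u_{-i}$, so their
sum lies in $[\omega(u_{-i}),2\omega(u_{-i})]$. Hence the probability of
$u_{-i}$ is within a factor $2$ of
$\omega(u_{-i})/\sum_{u'_{-i}}\omega(u'_{-i})$, which does not depend on the
$i$th point. This gives the second item.

If $S$ is realizable, some labeling has weight $1$. By Sauer's lemma, at most
$(|U|+1)^d$ labelings have positive weight. Those of weight less than
$\beta'(|U|+1)^{-d}$ thus have total probability at most $\beta'$.
\end{proof}

\subsection{The Predictor}

Let $m=\lceil N_d(\alpha/8,\alpha/16)\rceil$ and $Q=\lceil12/\eps\rceil$. Let
\[
  k=\max\left\{k_0,\
     \left\lceil\frac{2048\,Qm\ln(1/\delta)}{\alpha^2\eps^2}\right\rceil\right\},
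  \qquad k_j=4^{j-1}k,\qquad n_j=mk_j,
\]
where the integer $k_0$ is chosen below and does not depend on $\delta$.
The training sample $S_0$ has size $n_1=mk$, as the theorem requires.
Phase $j$ starts with a sample $S_{j-1}$ of size $n_j$ and does the following.
\begin{enumerate}
\item Split $S_{j-1}$ into $k_j$ consecutive blocks of size $m$. On each block
choose, by a fixed rule, a concept with the fewest mistakes. Let $\bar h$ be
the average of these concepts.
\item Answer $Qn_{j+1}$ queries, independently, with the randomized
hypothesis $p=\alpha/4+(1-\alpha/2)\bar h$.
\item Divide these queries into $n_{j+1}$ consecutive groups of size $Q$.
Form $U$ by choosing one query uniformly from each group, and set
$S_j=\textsc{Relabel}(S_{j-1},U)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
\emph{Privacy of a training record.}
We claim that if no challenge is posed from the start of phase $j$ onward,
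then the view from that time is $(\eps,\delta)$-private with respect to
$S_{j-1}$. Changing one record changes $p$ by at most $1/k_j$ at each point,
and $p$ takes values in $[\alpha/4,1-\alpha/4]$. Each answer is thus
$(\eps_1,0)$-private for $\eps_1=4/(\alpha k_j)\le1$. The number of answers is
$T=4Qmk_j$, and
\[
  T\eps_1^2=\frac{64Qm}{\alpha^2k_j}\le\frac{\eps^2}{32\ln(1/\delta)}.
\]
By Theorem~\ref{thm:composition}, the answers of the phase are
$(\eps/2,\delta)$-private. They determine the adversary's queries. Reveal also
the positions chosen in Step~3, which are independent of the data, so that $U$
is fixed. Revealing $S_j$ then costs another $\eps/2$, by
Lemma~\ref{lem:relabel}(1). The rest of the game is post-processing.
This proves the claim, and the case $j=1$ covers a challenge in the training
sample.

\emph{Privacy of a query.}
A challenge query in phase $j$ affects neither the view nor the hypotheses
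before Step~3 of that phase. Condition on the view up to that step, on
$S_{j-1}$, and on the choices in the groups that do not contain the challenge.
These have the same joint distribution for both values of $b$.

Fix an event about the view. Consider two sequences $U,U'$ that differ only
in the position $i$ of the challenge's group. If they receive the same labels
$u_{-i}$, the resulting samples $S_j$ are neighbors, and the claim applies to
phase $j+1$. Summing over $u_{-i}$ and using Lemma~\ref{lem:relabel}(2), the
probability of the event under $U$ is at most $4e^\eps$ times its probability
under $U'$, plus $\delta$.

Let $q_b$ be the probability of the event when the challenge query $x^b$ is
chosen from its group. Let $q_*$ be its probability when another member is
chosen, which does not depend on $b$. We have shown that
$q_b\le4e^\eps q_*+\delta$. Since $4e^\eps/(Q-1)\le\eps$, the probability of the
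event for the bit $b$ is
\[
  \Bigl(1-\frac1Q\Bigr)q_*+\frac{q_b}Q
  \le\Bigl(1+\frac{4e^\eps}{Q-1}\Bigr)\Bigl(1-\frac1Q\Bigr)q_*+\delta
  \le e^\eps\Bigl(1-\frac1Q\Bigr)q_*+\delta .
\]
For the bit $1-b$ it is at least $(1-1/Q)q_*$. Averaging over the conditioning
proves privacy.

\emph{Accuracy.}
Let $a_j=\alpha/2^{j+1}$ and $\beta_j=\beta/2^{j+2}$. Choose $k_0$ so that, for
all $k\ge k_0$ and $j\ge1$,
\[
  n_j\ge N_d(a_j,\beta_j),\qquad
  \frac4\eps\Bigl(d\ln(n_{j+1}+1)+\ln\frac1{\beta_j}\Bigr)\le\frac{a_jn_j}{10},
  \qquad e^{-\alpha k_j/48}\le\beta_j .
\]
This is possible because $a_jn_j=\alpha mk2^{j-3}$ and $k_j=4^{j-1}k$, while
each logarithm involved is $O(j+\ln k)$ for fixed $d,\alpha,\beta,\eps$.

Each $S_{j-1}$ is realizable, and its points are independent draws from $\cD$.
Each of the following therefore fails with probability at most $\beta_j$.
First, these points are $a_j$-representative. Second, the call to
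\textsc{Relabel} in phase $j$ satisfies Lemma~\ref{lem:relabel}(3) with
$\beta'=\beta_j$. Third, all but an $\alpha/8$ fraction of the blocks are
$(\alpha/8)$-representative. The third follows from a Chernoff bound, since
the blocks fail independently with probability at most $\alpha/16$.

Assume all these events, which has probability at least $1-\beta$. By the
first two and induction, $S_j$ is labeled by a concept $h_j$ with
$\dis_\cD(h_j,c)\le a_1+\cdots+a_j\le\alpha/2$, where $h_0=c$. By the third,
$\E_{x\sim\cD}|\bar h(x)-h_{j-1}(x)|\le\alpha/4$ in phase $j$. Finally,
$|p-\bar h|\le\alpha/4$ everywhere. Hence $\err_{\cD,c}(p)\le\alpha$ in every
phase.
\end{proof}

\begin{remark}[Large $\eps$]\label{rem:large}
Run this predictor with the parameters for $\eps=1$ and $\delta=1/2$, and use
basic composition in its analysis. Since $T\eps_1=192m/\alpha$ in every phase,
the claim about training records holds with parameters $(\eps',0)$, where
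$\eps'=192m/\alpha+1/2$. The argument for queries then gives the ratio
$1+4e^{\eps'}/11\le e^{\eps'}$. So every class of VC dimension $d$ has an
$(\eps',0)$-private everlasting predictor with
$\eps'=O(d\ln(2/\alpha)/\alpha^2)$.
\end{remark}

\appendix

\section{The Constant \texorpdfstring{$\ln 2$}{ln 2} for Batch Labelers}
\label{app:sharp}

The proof of Theorem~\ref{thm:lower} applies to any batch labeler that makes
at most $\alpha T$ mistakes in expectation. For $\eps<\ln2$, $\delta=0$ and
small $\alpha$, it shows that the sample size for thresholds over the
rationals must grow with $T$. Above $\ln2$ it need not.

\begin{proposition}
Let $\cC$ be the class of thresholds $x\mapsto\one[x\ge\theta]$ on a linearly
ordered domain. For every $\eps>\ln2$ and $\alpha>0$ there is $n$ such that,
for every $T\ge n$, some $(\eps,0)$-private batch labeler with $n$ examples
makes at most $\alpha T$ mistakes in expectation on $T$ queries. This holds for
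every target and every distribution from which the examples and queries are
independently drawn.
\end{proposition}

\begin{proof}
Choose $\eta\in(0,1]$ with $1+e^\eta\le e^\eps$. Let $\hat\pi$ be the fraction
of positive training labels plus Laplace noise of scale $1/(\eps n)$, clipped
to $[0,1]$. Draw $J\in\{0,\ldots,T\}$ with probabilities
$\nu(j)\propto e^{-\eta|j-\hat\pi T|}$. Answer $1$ on the $J$ largest queries,
breaking ties by position, and $0$ on the rest.

The sample is used only through the Laplace mechanism, so it is protected.
For a query in position $i$, condition on $\hat\pi$. The other answers are
determined by the number $j\in\{0,\ldots,T-1\}$ of ones among them.
Depending on the rank of the $i$th query, this number has probability
$\nu(j)$, $\nu(j+1)$ or $\nu(j)+\nu(j+1)$. Any two of these values are within
a factor $1+e^\eta\le e^\eps$.

Let $\pi$ be the probability of a positive label. The truly positive queries
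are the $J^*$ largest ones, where $J^*\sim\operatorname{Bin}(T,\pi)$. So the
number of mistakes is $|J-J^*|$, and
\[
  \E|J-J^*|\le\E|J-\hat\pi T|+T\,\E|\hat\pi-\pi|+\E|\pi T-J^*|
  \le O(1/\eta)+\frac{T}{\eps n}+\frac{T}{\sqrt n}+\sqrt T .
\]
For $T\ge n$ and $n$ large enough, this is at most $\alpha T$.
\end{proof}

\end{document}
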